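# Residuals First: A Short Proof of the Limit Theorem for Cumulative Chi-Squared Tests in Interval-Monitored Step-Stress Life Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A step-stress life test with periodic inspections yields multinomial counts, and a model for them can be checked through a weighted sum of squared cumulative residuals. Martín (2026) proved that, after a minimum density power divergence fit, this statistic converges to a weighted sum of $L-s$ independent chi-square variables, for $L$ inspections and $s$ parameters. The variables are central under the model and noncentral under contiguous alternatives. We give a shorter, self-contained proof that works directly with the residual vector. An elementary inequality bounds the residual by the sampling error, and a one-line identity then shows that it is asymptotically a projection of that error. All tuning parameters $\beta\ge0$ are treated together. The proof uses neither the implicit function theorem nor Birch's theorem, and it does not need the uniqueness or the linear expansion of the estimator. One continuous derivative of the cell probabilities suffices, instead of two.

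*Keywords:* cumulative residuals; density power divergence; goodness-of-fit; multinomial model; step-stress test; weighted chi-square distribution.

## 1 Introduction

In a step-stress experiment the load on the devices is increased during the test, so that failures occur sooner. The cumulative exposure model (Nelson, 1980) describes the resulting lifetimes. If the devices are examined only at fixed times, the model becomes a parametric family of multinomial distributions with ordered cells.

Martín (2026) tests the fit of this family by comparing the empirical and fitted distribution functions at the inspection times. The parameter is estimated by minimising the density power divergence of Basu et al. (1998). The main result of that paper, its Theorems 1 and 2, is the limit distribution of the statistic under the null hypothesis and under contiguous alternatives. The null limit for maximum likelihood, $\beta=0$, is due to Lockhart, Spinelli and Stephens (2007).

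The usual proofs of such results first obtain a linear expansion of the estimator and then substitute it into the residuals. There are three classical ways to obtain the expansion. Birch (1964) approximates the log-likelihood by a quadratic function; see also Dudley (2015). Cox (1984) combines the implicit function theorem with the delta method. Hansen (1982) establishes consistency separately and then solves a mean value expansion of the estimating equations. Martín (2026) follows the second route for $\beta>0$, with an additional argument that identifies the implicit solution with the global minimiser, and quotes Birch's theorem for $\beta=0$.

Our contribution is a proof that omits this stage. We write the sampling error as the sum of the residual and the chord that joins the true and the fitted probabilities. A two-sided bound on the divergence shows that both are at most of the order of the sampling error (Lemma 2). The chord is nearly tangent to the model and the residual is nearly normal to it, which determines the residual to first order (Proposition 1). The limit distributions follow from the central limit theorem (Theorems 1 and 2), and the asymptotic theory of the estimator becomes a by-product (Corollary 1). Section 4 compares the proofs.

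The ingredients have precedents. Localising the estimator through a quadratic lower bound on the Kullback–Leibler divergence is part of Birch's argument. Beretta, Cesari and Colomboni (2026) study such bounds for density power divergences, also through the integral remainder, and we claim no novelty for Lemma 2. The description of residuals as projections is classical; see Khmaladze (2013). The final Gaussian computation is standard and condenses the one in Martín (2026).

## 2 Model and estimation

### 2.1 Design and data

The $n$ devices are examined at times $t_1<\dots<t_L=\tau_2$, with $t_0=0<t_1$. The stress equals $x_1$ until $\tau_1=t_m$, where $1\le m<L$, and equals $x_2>x_1$ afterwards. The vector $N$ lists the numbers of failures in the $L$ intervals $(t_{j-1},t_j]$, followed by the number of survivors. For independent and identically distributed lifetimes, $N\sim\mathcal M(n,p)$, with $p$ in the probability simplex $\mathcal P_{L+1}$.

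Put $\hat p=N/n$. Let $C$ be the $L\times(L+1)$ matrix of partial sums, $(Cv)_j=v_1+\dots+v_j$, and let $\mathcal S_0=\{v\in\mathbb R^{L+1}:\mathbf 1^\top v=0\}$. Norms are Euclidean.

### 2.2 The exponential cumulative exposure model

A model is a map $\pi:\Theta\to\mathcal P_{L+1}$. We write $J(\theta)$ for its Jacobian matrix and $D(\theta)=\operatorname{diag}(\pi(\theta))$. The null hypothesis is

$$H_0:\quad p=\pi(\theta^*)\ \text{ for some }\theta^*\in\Theta .$$

We abbreviate $\pi^*=\pi(\theta^*)$, $J=J(\theta^*)$ and $\Sigma=D(\theta^*)-\pi^*\pi^{*\top}$. The results hold for every model with the following properties.

**(A1)** $\Theta$ is an open subset of $\mathbb R^s$ containing $\theta^*$.

**(A2)** All the entries of $\pi(\theta)$ are positive, for all $\theta\in\Theta$.

**(A3)** $\pi$ is continuously differentiable near $\theta^*$, and $\operatorname{rank}J=s$.

**(A4)** For sequences in $\Theta$, $\pi(\theta_k)\to\pi^*$ implies $\theta_k\to\theta^*$.

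These are the assumptions of Martín (2026), except that (A3) there requires two continuous derivatives on all of $\Theta$.

In the exponential cumulative exposure model, $\Theta=(0,\infty)\times\mathbb R$ and the failure rate at stress $x_i$ is $\rho_i=\theta_0e^{\theta_1x_i}$. The vector $\pi(\theta)$ consists of the cell probabilities of

$$F_\theta(t)=1-\exp\{-\rho_1\min(t,\tau_1)-\rho_2\max(t-\tau_1,0)\}.$$

**Lemma 1.** *This model satisfies (A1)–(A4) at every $\theta^*\in\Theta$.*

All proofs are collected in the Appendix.

### 2.3 The minimum density power divergence estimator

For $p,q\in\mathcal P_{L+1}$, with $q$ positive, and for $\beta>0$, let

$$d_\beta(p,q)=\sum_{j}\Big(q_j^{1+\beta}-\frac{1+\beta}{\beta}\,p_jq_j^\beta+\frac1\beta\,p_j^{1+\beta}\Big),\qquad d_0(p,q)=\sum_j\Big(p_j\log\frac{p_j}{q_j}-p_j+q_j\Big),$$

with $0\log0=0$. The estimator $\hat\theta_\beta$ is any choice of a global minimiser of $\theta\mapsto d_\beta(\hat p,\pi(\theta))$. If there is no minimiser, it is an arbitrary point of $\Theta$. Define

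$$G(\theta)=J^\top(\theta)D^{\beta-1}(\theta),\qquad A_\beta=G(\theta^*)J,\qquad L_\beta=A_\beta^{-1}G(\theta^*),\qquad M_\beta=I-JL_\beta .$$

The matrix $A_\beta$ is positive definite by (A2) and (A3). By construction, $L_\beta J=I$ and $M_\beta J=0$.

**Lemma 2.** *For $\beta\ge0$ and $p,q\in\mathcal P_{L+1}$ with positive entries,*

$$\frac1{2+\beta}\sum_jp_j^\beta(p_j-q_j)^2\ \le\ d_\beta(p,q)\ \le\ (1+\beta)\sum_j\frac{(p_j-q_j)^2}{q_j}.\tag{1}$$

The next statement, which involves no probability, is the core of the proof.

**Proposition 1.** *Let (A1)–(A4) hold and fix $\beta\ge0$. For all $p\in\mathcal P_{L+1}$ close enough to $\pi^*$, the function $d_\beta(p,\pi(\cdot))$ attains its minimum over $\Theta$. As $p\to\pi^*$, uniformly over its minimisers $\theta$, we have $\theta\to\theta^*$ and*

$$p-\pi(\theta)=M_\beta(p-\pi^*)+o(\|p-\pi^*\|).\tag{2}$$

## 3 Test statistics and their asymptotic distributions

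### 3.1 The statistics

Fix a continuous function $w:(0,1)\to(0,\infty)$. Let $W(\theta)$ be the diagonal matrix with entries $w\big((C\pi(\theta))_j\big)$, $j=1,\dots,L$, and put $W=W(\theta^*)$. By (A2) and (A3), $W(\theta)$ is well defined, positive definite and continuous at $\theta^*$. The statistic is

$$T_{w,\beta}=n\,\big\|W^{1/2}(\hat\theta_\beta)\,C\big(\hat p-\pi(\hat\theta_\beta)\big)\big\|^2 .$$

The choices $w(F)=1/(F(1-F))$ and $w=1$ give the statistics of Taguchi and Nair type studied by Martín (2026).

### 3.2 Asymptotic distribution under the null hypothesis

Let $\Gamma_\beta=CM_\beta\Sigma M_\beta^\top C^\top$, and let $Z_1,Z_2,\dots$ be independent standard normal variables. An empty sum is zero, and its law is regarded as $\chi^2_0$.

**Theorem 1.** *Let (A1)–(A4) hold and fix $\beta\ge0$. The matrix $\Gamma_\beta W$ has exactly $L-s$ nonzero eigenvalues, $\lambda_1\ge\dots\ge\lambda_{L-s}>0$. If $N\sim\mathcal M(n,\pi^*)$, then*

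$$T_{w,\beta}\xrightarrow[n\to\infty]{\mathcal L}\sum_{j=1}^{L-s}\lambda_jZ_j^2 .$$

*This law is chi-square exactly when $\Gamma_\beta W\Gamma_\beta=\Gamma_\beta$.*

### 3.3 Asymptotic distribution under contiguous alternatives

**Theorem 2.** *Let (A1)–(A4) hold and fix $\beta\ge0$. Suppose that $N\sim\mathcal M(n,p_n)$, where*

$$p_n=\pi^*+d/\sqrt n,\qquad d\in\mathcal S_0.\tag{3}$$

*Let $v_1,\dots,v_{L-s}$ be orthonormal eigenvectors of $W^{1/2}\Gamma_\beta W^{1/2}$ for the eigenvalues $\lambda_1,\dots,\lambda_{L-s}$. Then*

$$T_{w,\beta}\xrightarrow[n\to\infty]{\mathcal L}\sum_{j=1}^{L-s}\lambda_j(Z_j+\delta_j)^2,\qquad\delta_j=\lambda_j^{-1/2}\,v_j^\top W^{1/2}CM_\beta d .$$

*All the $\delta_j$ vanish when $d\in\operatorname{range}J$.*

The properties of the estimator itself are not needed for these theorems, but they follow from the same argument.

**Corollary 1.** *In the setting of Theorem 2, a minimiser exists with probability tending to one, and*

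$$\sqrt n(\hat\theta_\beta-\theta^*)=L_\beta\sqrt n(\hat p-\pi^*)+o_P(1)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N_s\big(L_\beta d,\ L_\beta\Sigma L_\beta^\top\big).$$

*Under $H_0$ the estimator is strongly consistent. If $\pi$ has two continuous derivatives near $\theta^*$, the minimiser is unique with probability tending to one.*

## 4 Where the proof gains

Table 1 lists the steps in which the two proofs differ.

**Table 1.** Comparison of the proofs.

| Step | Martín (2026) | Here |
|---|---|---|
| Case $\beta=0$ | Birch's theorem, quoted | No separate case |
| Locating the minimisers | Lipschitz bound with constant $2(1+\beta)/\beta$, and separation by subsequences | Inequality (1), which also gives the rate |
| Dependence of the estimator on the data | Implicit function theorem, and identification of the local root with the global minimiser | Not needed |
| Linearising the residual | Expansion of the estimator, substituted into an expansion of $\pi$ | Identity (7) |
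| (A3) and (A4) in the exponential model | Rank computation and four boundary cases | An explicit left inverse |

Compared with the other two classical routes, we need no local quadratic approximation of the criterion, no separate consistency theorem and no inverse of a data-dependent matrix. For $\beta=0$, Birch's method keeps one advantage in generality: it needs differentiability only at $\theta^*$.

*Remark 1.* Under (A1)–(A4) as stated here the minimiser need not be unique for $p$ near $\pi^*$, so the route through the implicit function theorem is not available. Take $L=2$, $\beta=1$, an orthonormal basis $a,b$ of $\mathcal S_0$, and

$$\pi(\theta)=\tfrac13\mathbf 1+\theta a+|\theta|^{3/2}b,\qquad|\theta|<\tfrac1{10},\qquad\theta^*=0 .$$

At $p=\pi^*+\varepsilon b$, with $\varepsilon>0$ small, the criterion equals $\theta^2+(\varepsilon-|\theta|^{3/2})^2$. It is even, and it is smaller at small $\theta\ne0$ than at $0$, so its minimisers come in pairs. Theorems 1 and 2 apply whichever one is chosen.

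## 5 Conclusions

The limit theorem for the cumulative statistics rests on two properties of the divergence: the bound (1) and the form of its first derivative. Together they determine the residual to first order, for maximum likelihood and for the robust fits alike. The plug-in calibration of Martín (2026) is deduced there by continuity from Theorems 1 and 2 and the consistency of the estimator, so it can be based on the present proof without change.

## Appendix: proofs

*Proof of Lemma 1.* The set $\Theta$ is open, and $\pi$ is positive and infinitely differentiable. From $q=\pi(\theta)$ and $S=q_{m+1}+\dots+q_{L+1}$ we recover

$$\rho_1=-\frac{\log S}{\tau_1},\qquad\rho_2=\frac{\log(S/q_{L+1})}{\tau_2-\tau_1},\qquad\theta_1=\frac{\log(\rho_2/\rho_1)}{x_2-x_1},\qquad\theta_0=\rho_1e^{-\theta_1x_1}.$$

These formulas define a smooth map $g$ on the open set $\{q:0<q_{L+1}<S<1\}$, which contains $\pi(\Theta)$, and $g(\pi(\theta))=\theta$. Continuity of $g$ gives (A4), and the chain rule gives $\operatorname{rank}J=2$. $\square$

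*Proof of Lemma 2.* For every $\beta\ge0$, the $j$th term of $d_\beta$ vanishes at $q_j=p_j$, and

$$\frac{\partial d_\beta(p,q)}{\partial q_j}=(1+\beta)\,q_j^{\beta-1}(q_j-p_j).\tag{4}$$

Integration along $z_j=(1-t)p_j+tq_j$ gives

$$d_\beta(p,q)=(1+\beta)\sum_j(p_j-q_j)^2\int_0^1t\,z_j^{\beta-1}\,dt .$$

Since $0<z_j\le1$, for $0<t<1$ we have

$$(1-t)^\beta p_j^\beta\le z_j^\beta\le z_j^{\beta-1}\le z_j^{-1}\le(tq_j)^{-1}.$$

Both bounds follow, the lower one because $\int_0^1t(1-t)^\beta\,dt=1/((1+\beta)(2+\beta))$. $\square$

*Proof of Proposition 1.* Denote the error, the residual and the chord by

$$e=p-\pi^*,\qquad r=p-\pi(\theta),\qquad c=\pi(\theta)-\pi^*,$$

so that $e=r+c$. We may assume that $p_j\ge\pi_j^*/2$ for all $j$. Let

$$\mathcal K(p)=\{\theta\in\Theta:d_\beta(p,\pi(\theta))\le d_\beta(p,\pi^*)\}.$$

This set contains $\theta^*$ and every minimiser. For $\theta\in\mathcal K(p)$, Lemma 2 gives

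$$\frac1{2+\beta}\sum_jp_j^\beta r_j^2\le d_\beta(p,\pi(\theta))\le d_\beta(p,\pi^*)\le(1+\beta)\sum_j\frac{e_j^2}{\pi_j^*}.$$

Hence $r$ and $c=e-r$ are $O(\|e\|)$, uniformly on $\mathcal K(p)$. By (A4), $\sup_{\theta\in\mathcal K(p)}\|\theta-\theta^*\|\to0$ as $p\to\pi^*$. So for $p$ near $\pi^*$, the set $\mathcal K(p)$ lies in the interior of a closed ball in $\Theta$ on which $\pi$ is continuously differentiable. The criterion attains its minimum over that ball. This minimum is global, since points outside the ball fit worse than $\theta^*$.

Now let $\theta$ be any minimiser. By the preceding paragraph, the estimates below are uniform in this choice.

The residual is nearly normal. The gradient of the criterion vanishes at $\theta$, and by (4) it equals $-(1+\beta)G(\theta)r$. Since $G$ is continuous at $\theta^*$ and $r=O(\|e\|)$,

$$L_\beta r=A_\beta^{-1}\big(G(\theta^*)-G(\theta)\big)r=o(\|e\|).\tag{5}$$

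The chord is nearly tangent. We have $c=J(\theta-\theta^*)+o(\|\theta-\theta^*\|)$ with $J$ injective, so $\|\theta-\theta^*\|=O(\|c\|)=O(\|e\|)$. Using $M_\beta J=0$, we get

$$c=J(\theta-\theta^*)+o(\|e\|),\qquad M_\beta c=o(\|e\|).\tag{6}$$

Finally, $e=r+c$ and $I-M_\beta=JL_\beta$ give the identity

$$r-M_\beta e=JL_\beta r-M_\beta c.\tag{7}$$

Its right side is $o(\|e\|)$ by (5) and (6), which proves (2). $\square$

*Proof of Theorems 1 and 2.* We work under (3); the null hypothesis is the case $d=0$. The vector $n(\hat p-p_n)$ is a sum of $n$ independent, centred, uniformly bounded vectors whose common covariance matrix tends to $\Sigma$. By the Lindeberg–Feller central limit theorem,

$$X_n=\sqrt n(\hat p-\pi^*)\xrightarrow{\mathcal L}X\sim\mathcal N_{L+1}(d,\Sigma).$$

In particular, $X_n=O_P(1)$ and $\hat p\to\pi^*$ in probability. Proposition 1 therefore gives $\hat\theta_\beta\to\theta^*$ in probability and $\sqrt n(\hat p-\pi(\hat\theta_\beta))=M_\beta X_n+o_P(1)$. By Slutsky's theorem,

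$$T_{w,\beta}\xrightarrow{\mathcal L}\|BX\|^2,\qquad B=W^{1/2}CM_\beta .$$

It remains to identify this law. The form $a^\top\Sigma a=\sum_j\pi_j^*(a_j-a^\top\pi^*)^2$ vanishes exactly on the constant vectors, so $\Sigma^{1/2}$ has range $\mathcal S_0$. As $d\in\mathcal S_0$, the normal vector $BX$ lies almost surely in $\mathcal E=B(\mathcal S_0)$. This space is also the range of its covariance matrix

$$Q=(B\Sigma^{1/2})(B\Sigma^{1/2})^\top=W^{1/2}\Gamma_\beta W^{1/2}.$$

Differentiating $\mathbf 1^\top\pi(\theta)=1$ shows that $\operatorname{range}J\subseteq\mathcal S_0$, so $M_\beta$ maps $\mathcal S_0$ into itself. A vector of $\mathcal S_0$ is determined by its first $L$ partial sums, so $W^{1/2}C$ is injective on $\mathcal S_0$. The kernel of $B$ on $\mathcal S_0$ is therefore $\ker M_\beta=\operatorname{range}J$, and $\dim\mathcal E=L-s$.

Thus $Q$ has exactly $L-s$ nonzero eigenvalues, all positive, and so does the similar matrix $\Gamma_\beta W=W^{-1/2}QW^{1/2}$. The eigenvectors $v_j$ form an orthonormal basis of $\mathcal E$. The coordinates $v_j^\top BX$ are independent normal variables with means $v_j^\top Bd=\lambda_j^{1/2}\delta_j$ and variances $\lambda_j$. Hence

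$$\|BX\|^2=\sum_{j=1}^{L-s}(v_j^\top BX)^2\overset{\mathcal L}{=}\sum_{j=1}^{L-s}\lambda_j(Z_j+\delta_j)^2 .$$

If $d\in\operatorname{range}J$, then $Bd=0$ and all the $\delta_j$ vanish.

For the last assertion of Theorem 1, recall that the $k$th cumulant of $\sum_j\lambda_jZ_j^2$ is $2^{k-1}(k-1)!\sum_j\lambda_j^k$. If the law is $\chi^2_\nu$, then $\sum_j\lambda_j^k=\nu$ for $k=1,2,3$. Hence $\sum_j\lambda_j(\lambda_j-1)^2=0$, and every $\lambda_j$ equals $1$. Conversely, unit weights give $\chi^2_{L-s}$. All the $\lambda_j$ equal $1$ exactly when $Q^2=Q$, that is, when $\Gamma_\beta W\Gamma_\beta=\Gamma_\beta$. $\square$

*Proof of Corollary 1.* Apply $L_\beta$ to the first relation in (6), and use $L_\beta J=I$, $c=e-r$ and (5). This gives $\theta-\theta^*=L_\beta e+o(\|e\|)$. Taking $p=\hat p$ yields the expansion and the normal limit. Existence follows from Proposition 1. So does strong consistency, because $\hat p\to\pi^*$ almost surely under $H_0$.

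If $\pi$ has two continuous derivatives, the Hessian of the criterion in $\theta$ is jointly continuous in $(p,\theta)$ near $(\pi^*,\theta^*)$. At that point it equals the positive definite matrix $(1+\beta)A_\beta$. For $p$ near $\pi^*$ the criterion is therefore strictly convex on a fixed ball around $\theta^*$, and this ball contains $\mathcal K(p)$. Hence the minimiser is unique. $\square$
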